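# When Is the Hidden Cost of Randomized Smoothing Avoidable? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing with factor $\sigma$ can move a decision boundary in $\mathbb R^d$ by order $\sigma\sqrt d$ while certifying radii of order $\sigma$, and it can erase whole classes. We determine when training can remove this cost. Suppose the Hessian of the log-density of the data is at most $\kappa I$. We prove two main points: 1) if $\kappa\sigma^2<1$, one denoiser turns a margin of order $\sigma$ into a certificate for every classifier and every class, whatever the dimension, the class frequencies and the shapes of the regions; 2) if $\kappa\sigma^2>1$, there are balanced binary tasks with margin of order $\sigma\sqrt d$ on which every smoothed classifier performs at chance. Below the threshold, ideal Gaussian augmentation also has a dimension-free cost. On log-concave data, our class-wise error exponent is optimal among all denoisers.

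## 1 INTRODUCTION

**Table 1:** Margin needed, in the worst case, for some base classifier to certify radius $\sigma$ in every class (Theorem 1).

| regime | upper bound | lower bound | base classifier for the upper bound |
|---|---|---|---|
| $\kappa\sigma^2<1$ | $O(\sigma)$, independent of $d$ | – | flow denoising (Thm. 2) or augmentation (Thm. 4) |
| $\kappa\sigma^2=1$ | $O(\sigma\sqrt{\log d})$ | unbounded in $d$ | flow denoising |
| $\kappa\sigma^2>1$ | $\sigma(\sqrt d+2)$ | $\Omega(\sigma\sqrt d)$ (Thm. 3) | the unmodified classifier |

Randomized smoothing [Lecuyer et al. (2019); Cohen et al. (2019)] certifies a classifier by voting over Gaussian perturbations of its input. Mohapatra et al. (2021) showed that the vote shrinks bounded and cone-like decision regions, which makes class-wise accuracies unequal. They also showed that noise augmentation need not repair the damage. They recommended limiting $\sigma$ and adapting the augmentation to the geometry of the data. This leaves open what the limit on $\sigma$ is, and whether any training scheme can protect all classes.

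The general guarantees that we know of depend on the dimension. The risk bound of Pal and Sulam (2023) subtracts quantiles of the noise norm, of order $\sigma\sqrt d$, from the inradius of each region. The random partitions of Głuch and Urbanke (2020) lose a factor of $d$, or of the doubling dimension, in the radius. Saremi and Srivastava (2020) discuss the mismatch between $\sigma\sqrt d$ and $\sigma$.

On the negative side, Głuch and Urbanke (2020), Gao et al. (2020) and Pal and Sulam (2023) give further examples in which smoothing or augmentation hurts. Blanchard et al. (2018) show that testing a convex hypothesis in Gaussian noise can require separation $\sigma\sqrt d$, up to logarithms, when no regularity is imposed on the data. The barriers of Blum et al. (2020) and Yang et al. (2020) concern $\ell_p$ with $p>2$, whereas we work in $\ell_2$.

We show that the worst-case cost has a phase transition at $\kappa\sigma^2=1$. Section 2 fixes notation, and Section 3 gives an example on each side of the transition. Section 4 states the main results, and Section 5 applies them to data augmentation. Table 1 collects the bounds. All proofs are in the supplementary materials.

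## 2 BACKGROUND

### 2.1 Randomized Smoothing and Adversarial Robustness

Let $X\sim\mu$ be the data, let $Z\sim\mathcal N(0,I)$ be independent noise, and put $Y=X+\sigma Z$. Let $h:\mathbb R^d\to\{1,\dots,c\}$ be a Borel *target classifier*, such as the ground truth or a pretrained network. Its decision regions are $\mathcal D_i=h^{-1}(i)$. Its *margin*, or true robustness radius, is
$$m(x)=\operatorname{dist}\big(x,\mathbb R^d\setminus\mathcal D_{h(x)}\big).$$
We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $X\in\mathcal D_i$, and ignore classes of mass zero.

A *base classifier* $f$ is any Borel classifier, possibly randomized. Put
$$e_f(x)=\mathbb P\big(f(x+\sigma Z)\ne h(x)\big),\qquad R_f(x)=\sigma\max\{\Phi^{-1}(1-e_f(x)),0\},$$
where $\Phi$ is the standard Gaussian CDF. By Cohen et al. (2019), the smoothed version of $f$ outputs $h(x)$ on the open ball of radius $R_f(x)$ around $x$. We call $R_f$ the *certified radius*.

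### 2.2 Data Augmentation and Denoising

With unlimited data and capacity, Gaussian augmentation yields
$$f_{\rm aug}(y)\in\arg\max_i\ \mathbb P(h(X)=i\mid Y=y).$$
Denoised smoothing instead takes $f=h\circ T$ for a denoiser $T$ [Salman et al. (2020); Carlini et al. (2023)].

Let $p_t$ be the density of $X+\sqrt tZ$. The *flow denoiser* solves the probability flow equation [Song et al. (2021)]
$$\dot y_t=-\tfrac12\nabla\log p_t(y_t)\tag{1}$$
from $t=\sigma^2$ down to $t=0$. Li et al. (2024) use it for certification and analyze it through the distance between a point and its denoised copy. That distance can be of order $\sigma\sqrt d$. The same map is the heat-flow transport of Kim and Milman (2012). Klartag and Putterman (2021) show that it is a contraction for log-concave $\mu$; see also Mikulincer and Shenfeld (2023).

## 3 TWO MOTIVATING EXAMPLES

### 3.1 An Avoidable Cost

Let $X=(X_1,X')$, where $X_1\sim\mathcal N(0,d\sigma^2)$ and $X'\sim\mathcal N(0,\sigma^2I_{d-1})$ are independent. Set $h(x)=\operatorname{sign}(x_1)$ if $|x'|/(\sigma\sqrt d)\in[0.8,1.2]$, and use the opposite sign elsewhere. For large $d$, 99% of the data have margin at least $0.01\sigma\sqrt d$.

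Noise multiplies $|X'|$ by about $\sqrt2$, so the accuracy of the smoothed $h$ tends to zero. The posterior-mean denoiser halves $Y'$ and overshoots the shell, so its accuracy also tends to zero. The flow denoiser divides $Y'$ by $\sqrt2$, and its accuracy tends to one.

### 3.2 A Class Erased by Augmentation

Take $\sigma=1$ and $\kappa_0>1$. Let $\nu_M$ have density proportional to
$$\exp(\kappa_0x_+^2/2),\qquad -\ell\le x\le M,\tag{2}$$
and label points by their sign. Most of the negative class has margin of order $\ell$, and $\ell$ is arbitrary. However, the density grows faster than the Gaussian kernel decays. As $M\to\infty$, the posterior at any fixed observation concentrates near $M$, so $f_{\rm aug}$ loses the entire negative class.

This class is rare, and the choice $f=h$ would save it when $\ell$ is large. Theorem 3 uses many copies of (2) to obtain balanced classes that no choice of $f$ can save.

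## 4 THEORETICAL CHARACTERIZATION OF THE THRESHOLD

**Problem Formulation.** We constrain only the distribution of the inputs. The decision regions are arbitrary.

**Definition 1 (Semi-log-concave Data).** For $\kappa\ge0$, let $\mathcal P_\kappa$ be the set of distributions on $\mathbb R^d$ with a density $p$ such that $p(x)e^{-\kappa|x|^2/2}$ is log-concave.

For smooth positive $p$, the condition reads $\nabla^2\log p\preceq\kappa I$. The set $\mathcal P_0$ contains the Gaussians and the uniform distributions on convex bodies. For $\kappa>0$, $\mathcal P_\kappa$ contains every distribution with a $\kappa$-Lipschitz score, and its members can have any number of modes.

**Definition 2 (Hidden Cost).** Let $H_d(\kappa,\sigma)$ be the infimum of the $r$ with the following property. Whenever $\mu\in\mathcal P_\kappa$ and $h$ satisfy $\mathbb P_i(m(X)\ge r)\ge0.99$ for all $i$, some base classifier satisfies $\mathbb P_i(R_f(X)\ge\sigma)\ge0.98$ for all $i$.

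The base classifier may depend on both $\mu$ and $h$, so a lower bound on $H_d$ applies to every training scheme. For $\kappa\sigma^2<1$, define
$$v=\int_0^{\sigma^2}\frac{dt}{1-\kappa t}=\frac1\kappa\log\frac1{1-\kappa\sigma^2},$$
with $v=\sigma^2$ when $\kappa=0$.

**Theorem 1 (Sharp Threshold).**

*(a) If $\kappa\sigma^2<1$, then $H_d\le3\sqrt v$ for all $d$.*

*(b) If $\kappa\sigma^2=1$, then $H_d\to\infty$ as $d\to\infty$, and $H_d\le3\sigma\sqrt{\log(25\sqrt d)}$.*

*(c) If $\kappa\sigma^2>1$, then $c_0\sigma\sqrt d\le H_d\le\sigma(\sqrt d+2)$ for all large $d$, where $c_0>0$ depends only on $\kappa\sigma^2$.*

Thus the cost is dimension-free exactly when $\kappa\sigma^2<1$. Above the threshold, the best training scheme gains at most a constant factor over $f=h$ in the worst case.

### 4.1 Below the Threshold

**Theorem 2 (Class-wise Guarantee).** *Let $\mu\in\mathcal P_\kappa$ and $\kappa\sigma^2<1$, and let $T$ be the flow denoiser. For any target $h$, put $f=h\circ T$. Then for every class $i$, every $\lambda>0$ and every $q\ge2$,*
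$$\mathbb E_i\big[\sinh^2(\lambda m(X))\,e_f(X)^q\big]\le\exp\Big(\frac{q\lambda^2v}{2(q-1)}\Big)-1.\tag{3}$$
*Consequently, for all $a>b\ge1$,*
$$\mathbb P_i\big(m(X)\ge a\sqrt v,\ e_f(X)\ge e^{-b^2/2}\big)\le4e^{-2a(a-b)}.\tag{4}$$

The denoiser depends only on the unlabeled data distribution. The bound is relative to the mass of the class, so it protects rare classes as well as common ones. It does not involve the dimension, the number of classes or the regularity of their boundaries.

The proof adapts the weighted energy method of Davies (1987) to coordinates that move with (1). Takeda (1989) proved related exit estimates for symmetric diffusions.

### 4.2 Above the Threshold

**Theorem 3 (Failure of Every Base Classifier).** *Let $\kappa\sigma^2>1$. There is $c_0>0$, depending only on $\kappa\sigma^2$, such that for all large $d$ some compactly supported $\mu\in\mathcal P_\kappa$ and some binary $h$ have the following properties.*

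1. *Each class has mass within $e^{-c_0d}$ of $1/2$.*
2. *The margin is at least $c_0\sigma\sqrt d$ with probability at least $1-e^{-c_0d}$.*
3. *For every base classifier, $\mathbb P(R_f(X)\ge\sigma e^{-c_0d})\le\frac12+e^{-c_0d}$.*
4. *For every base classifier and every $N\le e^{c_0d}$, majority vote over $N$ noise draws has accuracy at most $\frac12+e^{-c_0d}$.*

The construction stores bits in the flat tail of (2), where the noise hides them. A perturbation of the log-density with arbitrarily small Hessian then concentrates the bits near an error-correcting code, which supplies the margin. Every smoothed score is exponentially close to a low-degree function, and such functions cannot fit a random labeling of the code. Degwekar et al. (2019) used codes in a different way, to build computationally hard robust tasks.

### 4.3 Remarks on Certified Radii

**Corollary 1 (Log-concave Data).** *If $\mu\in\mathcal P_0$ and $f=h\circ T$, then for every class and every $r>2.2\sigma$,*
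$$\mathbb P_i\big(R_f(X)\ge r-2.2\sigma\big)\ \ge\ \mathbb P_i\big(m(X)\ge r\big)-4e^{-2r/\sigma}.$$

On such data, the standard certificate recovers the true robustness curve of any classifier, class by class, up to a shift of $2.2\sigma$ and an exponentially small loss.

For arbitrary data, one can use the denoiser of a reference distribution in $\mathcal P_\kappa$.

**Corollary 2 (Arbitrary Data).** *In Theorem 2, suppose class $i$ actually has a distribution $\nu$ with $\mathrm{KL}(\nu\,\|\,\mu(\cdot\mid\mathcal D_i))\le K$. If $2a(a-b)>\log4$, the event in (4) has $\nu$-probability at most*
$$\frac{K+\log2}{2a(a-b)-\log4}.$$

With a log-concave reference, a margin of order $\sigma\sqrt{1+K}$ therefore suffices. This order is optimal. The classes built for Theorem 3 have $K=O(d)$ when the reference is the uniform distribution on their supporting cube.

## 5 EFFICACY OF DATA AUGMENTATION

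### 5.1 Gaussian Augmentation

**Theorem 4.** *Let $\mu\in\mathcal P_\kappa$ and $\kappa\sigma^2<1$, and put $\alpha=\sqrt{1-\kappa\sigma^2}$. For every $h$, every class $i$ and all $r,\rho>0$,*
$$\mathbb P_i\big(m(X)\ge r,\ R_{f_{\rm aug}}(X)<\rho\big)\le\frac{2\Phi(-\alpha r/\sigma)}{\Phi(-\rho/\sigma)}.$$

Ideal Gaussian augmentation therefore has a dimension-free cost throughout the range in which any scheme has one. This is consistent with the point-mass counterexample of Mohapatra et al. (2021), which belongs to no $\mathcal P_\kappa$.

### 5.2 Geometry-Dependent Augmentation

Theorem 2 also defines an augmentation scheme. Replace each training input $x$ by a draw from the law of $Y$ given $T(Y)=x$, and keep its label. When $T$ is invertible, this means running (1) forward from $x$. The new inputs have the same distribution as under Gaussian augmentation. Their labels, however, are exactly $h\circ T$, so the scheme adds no label noise.

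As $\alpha\to0$, the margin required by Theorem 2 grows like $\sqrt{\log(1/\alpha)}$, against $1/\alpha$ in Theorem 4. This difference gives the upper bound in Theorem 1(b).

For log-concave data and $a>1.2$, (4) shows that at most a fraction $4e^{-2a(a-1.2)}$ of any class has margin $a\sigma$ or more and is misclassified. No denoiser improves the leading exponent.

**Theorem 5 (Optimal Exponent).** *For every $a\ge1$ there are $d$ and $\mu\in\mathcal P_0$ with the following property. For every Borel map $T$, some binary $h$ whose region $\mathcal D_1$ is a ball satisfies*
$$\mathbb P_1\big(m(X)\ge a\sigma,\ e_{h\circ T}(X)>\tfrac12\big)\ge\tfrac12e^{-2a(a+2)}.$$

## 6 CONCLUSION

For semi-log-concave data, the dimension dependence of the hidden cost can be removed exactly when $\kappa\sigma^2<1$. One label-free map then protects every class. When $\kappa\sigma^2>1$, the full $\sigma\sqrt d$ cost can survive every form of training.

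The positive results concern exact denoisers and Bayes classifiers, and we do not bound the cost of learning them. The lower bound is a worst-case statement, and the constant $c_0$ from our proof is very small. The exact growth of $H_d$ at $\kappa\sigma^2=1$ remains open.

# Supplementary Materials

We use two published facts about a probability density $w$ for which $w(x)e^{\beta|x|^2/2}$ is log-concave, where $\beta>0$.

- **Brascamp and Lieb (1976).** Its covariance is at most $I/\beta$.
- **Bakry and Ledoux (1996).** The open $r$-neighborhood of a Borel set of probability $\Phi(s)$ has probability at least $\Phi(s+r\sqrt\beta)$.

If $\mu\in\mathcal P_\kappa$ and $\kappa t<1$, both facts apply to the law of $X$ given $X+\sqrt tZ=y$, with $\beta=1/t-\kappa$.

## A Proofs for "THEORETICAL CHARACTERIZATION OF THE THRESHOLD"

### A.1 Proofs for Sec 4.1

Write $\tau=\sigma^2$, $s_t=\nabla\log p_t$ and $L_t=(1-\kappa t)^{-1/2}$. The first lemma is the Kim–Milman argument in the form that we need.

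**Lemma 1.** *For $0<t\le\tau$, solving (1) from time $t$ to time $0$ defines an $L_t$-Lipschitz map $T_t$ that carries $p_t$ to $\mu$. The map $(t,y)\mapsto T_t(y)$ is continuous. The solution $Y_t$ with $Y_\tau=Y$ has density $p_t$ and satisfies $\mathbb E\int_0^\tau|\dot Y_t|\,dt<\infty$.*

*Proof.* We have $\nabla s_t(y)=t^{-2}\operatorname{Cov}(X\mid X+\sqrt tZ=y)-t^{-1}I$. The Brascamp–Lieb bound gives
$$-t^{-1}I\preceq\nabla s_t\preceq\frac{\kappa}{1-\kappa t}I.$$
Hence (1) has a global smooth flow on $(0,\tau]$. It transports the densities $p_t$, because $\partial_tp_t=\frac12\operatorname{div}(p_ts_t)$. Any two solutions satisfy
$$\frac d{dt}|y_t-y_t'|^2\ge-\frac\kappa{1-\kappa t}|y_t-y_t'|^2.$$
So the flow from time $t$ to any earlier positive time is $L_t$-Lipschitz.

Since $s_t(y)=-t^{-1/2}\mathbb E[Z\mid X+\sqrt tZ=y]$, we have $\mathbb E|s_t(Y_t)|\le\sqrt{d/t}$, which is integrable in $t$. Almost every trajectory therefore converges as $t\downarrow0$. By the Lipschitz bound, every trajectory converges. The limit of $Y_t$ has law $\mu$, since $p_t\to\mu$ weakly. Finally, $T_t$ is the flow from $t$ to $\tau$ followed by $T=T_\tau$, which gives joint continuity. ∎

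**Proof of Theorem 2.** Fix a class $i$, and put $\pi=\mu(\mathcal D_i)$ and $q'=q/(q-1)$. For a cutoff $M>0$, define
$$\psi(x)=\sinh\big(\lambda\min\{\operatorname{dist}(x,\mathcal D_i^c),M\}\big),\qquad g_t=\psi\circ T_t,$$
$$u_t(y)=\mathbb P\big(f(y+\sqrt{\tau-t}\,Z)\ne i\big)\qquad(0\le t<\tau).$$
Then $\partial_tu_t=-\frac12\Delta u_t$. All derivatives of $u$ are bounded on $[0,\tau-\delta]\times\mathbb R^d$, for each $\delta>0$. Consider
$$F(t)=\mathbb E\big[\psi(T(Y))^2\,u_t(Y_t)^q\big],\qquad Y_0=T(Y).$$
For $t>0$ we have $T(Y)=T_t(Y_t)$, so $F(t)=\int g_t^2u_t^qp_t$.

*Endpoints.* Since $Y_0\sim\mu$ and $\psi$ vanishes outside $\mathcal D_i$,
$$F(0)=\pi\,\mathbb E_i[\psi(X)^2e_f(X)^q].$$
Let $B$ be a Brownian motion independent of $X$. As $u_t^q\le u_t$,
$$F(t)\le\mathbb E\big[g_t(X+B_t)^2\,\mathbf 1\{f(X+B_\tau)\ne i\}\big].$$
The function $g_\tau$ vanishes wherever $f\ne i$. Continuity and bounded convergence give $F(t)\to0$ as $t\uparrow\tau$.

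*Derivative.* Along a trajectory,
$$\frac d{dt}u_t(Y_t)=-\frac12(\Delta u_t+s_t\cdot\nabla u_t)(Y_t)=-\frac{\operatorname{div}(p_t\nabla u_t)}{2p_t}(Y_t).$$
By Lemma 1 and Fubini's theorem, $F$ is absolutely continuous on each $[0,\tau-\delta]$. The function $g_t^2u_t^{q-1}$ is bounded and Lipschitz, and both $p_t\nabla u_t$ and its divergence are integrable. We may therefore integrate by parts. For almost every $t$,
$$\begin{aligned}F'(t)&=\frac q2\int\Big((q-1)g_t^2u_t^{q-2}|\nabla u_t|^2+2g_tu_t^{q-1}\nabla g_t\cdot\nabla u_t\Big)p_t\\&\ge-\frac{q'}2\int u_t^q|\nabla g_t|^2p_t,\end{aligned}$$
where the last step completes the square.

The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Together with $\cosh^2=1+\sinh^2$, this gives
$$|\nabla g_t|^2\le\lambda^2L_t^2\big(g_t^2+\mathbf 1\{g_t>0\}\big)\quad\text{a.e.}$$
Because $T_t$ carries $p_t$ to $\mu$, the set $\{g_t>0\}$ has $p_t$-mass at most $\pi$. Thus
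$$(F+\pi)'\ge-\tfrac12q'\lambda^2L_t^2\,(F+\pi).$$
Integrating and using $\int_0^\tau L_t^2\,dt=v$, we get $F(0)+\pi\le\pi e^{q'\lambda^2v/2}$. Letting $M\to\infty$ proves (3).

*Tail bound.* Choose $q=2a/b$ and $\lambda=2a/(q'\sqrt v)$. Then
$$z:=\lambda a\sqrt v=q'\lambda^2v/2=2a^2-ab>1.$$
On the event in (4), $e_f^q\ge e^{-ab}$. By (3) and Markov's inequality, its probability is at most
$$e^{ab}\,\frac{e^z-1}{\sinh^2z}=\frac{4e^{ab-z}}{(1-e^{-z})(1+e^{-z})^2}\le4e^{-2a(a-b)}.$$
Here we used $(1-x)(1+x)^2\ge1$ for $0\le x\le1/2$. ∎

### A.2 Proofs for Sec 4.2

By scaling, assume $\sigma=1$ and $\kappa>1$. Put $\kappa_0=(1+\kappa)/2$, and write $Pg(x)=\mathbb Eg(x+Z)$. The distribution $\nu_M$ in (2) belongs to $\mathcal P_{\kappa_0}$.

**Lemma 2.** *Fix $\ell>0$, and let $X\sim\nu_M$ and $Y=X+Z$. Then*
$$\varrho_M^2:=\sup\{\operatorname{Var}(Pg(X)):\mathbb Eg(Y)^2\le1\}\longrightarrow0\qquad(M\to\infty).$$

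*Proof.* Fix $\delta\in(0,1)$ and $y_0>\ell$, and put $I=[M-\delta,M]$. The posterior of $X$ is stochastically increasing in $y$, so
$$\eta_M:=\sup_{y\ge-y_0}\mathbb P(X\notin I\mid Y=y)$$
is attained at $y=-y_0$. At that point, the unnormalized posterior density is $\exp((\kappa_0-1)x^2/2-y_0x)$ on $[0,M]$, and it is bounded independently of $M$ on $[-\ell,0]$. Since $\kappa_0>1$, we get $\eta_M\to0$. Likewise, $\mathbb P(X\notin I)\to0$.

Let $\mathbb Eg(Y)^2\le1$, and split $g$ at $-y_0$. Jensen's inequality for the upper part and Cauchy–Schwarz for the lower part give
$$\mathbb E\big[\mathbf 1\{X\notin I\}\,Pg(X)^2\big]\le2\eta_M+2\Phi(\ell-y_0).$$
For $x,x'\in I$, the $\chi^2$-divergence between $\mathcal N(x,1)$ and $\mathcal N(x',1)$ is at most $e^{\delta^2}-1$. Hence
$$|Pg(x)-Pg(x')|^2\le(e^{\delta^2}-1)\,P(g^2)(x').$$
Write the variance as $\frac12\mathbb E(Pg(X)-Pg(X'))^2$, with $X'$ an independent copy of $X$. Splitting according to whether both points lie in $I$, we obtain
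$$\varrho_M^2\le\tfrac12(e^{\delta^2}-1)+4\eta_M+4\Phi(\ell-y_0)+2\mathbb P(X\notin I).$$
Let $M\to\infty$, and then let $\delta\to0$ and $y_0\to\infty$. ∎

**Proof of Theorem 3.**

*Step 1: parameters.* Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $C$ be a constant, depending only on $\chi$, for which (6) and (7) below hold. Make the following choices in order.

- Put $\Gamma=e^C$ and $J=\lceil50\Gamma\rceil$.
- Choose $\varepsilon\in(0,1)$ with $(eJ/\varepsilon)^\varepsilon\le e^{1/50}$.
- Choose $\ell$ with $(C^3+C^2)/\ell^2\le\kappa-\kappa_0$.
- Choose $M$ so large that $\varrho_M\le e^{-2/\varepsilon}$ and (5) holds, where $n=\lceil1/\nu_M([-\ell,0])\rceil$.

None of these depends on $d$. Put $k=\lfloor d/n\rfloor$, and assume that $k$ is large.

*Step 2: hidden bits.* Let $\mu_0=\nu_M^{\otimes d}$. Divide the first $kn$ coordinates into blocks $x^{(1)},\dots,x^{(k)}$ of size $n$. Define
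$$U_j(x)=1-\chi\big(4|x^{(j)}_-|^2/\ell^2\big),$$
where $x_-$ is the coordinatewise negative part. Leftover coordinates count as part of the last block, but $U_k$ ignores them.

Under $\mu_0$ the $U_j$ are i.i.d. We have $U_j=0$ if $x^{(j)}$ has no negative coordinate, and $U_j=1$ if it has a coordinate below $-\ell/2$. As $M\to\infty$, the probabilities of these events tend to $e^{-1}$ and $1-e^{-1/2}$. So for large $M$,
$$\mu_0(U_j=0)\ge\tfrac13,\qquad\mu_0(U_j=1)\ge\tfrac13.\tag{5}$$
Each $U_j$ is $C^{1,1}$. The derivatives of $\chi$ contribute only where $|x^{(j)}_-|\le\ell/2$, so
$$|\nabla U_j|\le C/\ell,\qquad\|\nabla^2U_j\|_{\rm op}\le C/\ell^2\quad\text{a.e.}\tag{6}$$
The blocks are disjoint, so $U=(U_1,\dots,U_k)$ is $(C/\ell)$-Lipschitz.

*Step 3: the distribution.* Greedily choose a set $\mathcal W\subset\{0,1\}^k$ of words of weight $\lfloor k/2\rfloor$, with pairwise Hamming distances at least $k/4$. There are at least $2^k/(k+1)$ candidates. By Hoeffding's inequality, each choice removes at most $2^ke^{-k/8}$ of them. Hence $|\mathcal W|\ge e^{k/10}$.

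The Euclidean balls $B_w$ of radius $\sqrt k/8$ around the codewords are disjoint, since their centers are at least $\sqrt k/2$ apart. Define
$$G_w(u)=2k\,\chi(64|u-w|^2/k),\qquad G=\sum_{w\in\mathcal W}G_w,\qquad F_w=e^{G_w}.$$
The function $G_w$ vanishes outside $B_w$. Direct differentiation shows that, on $[0,1]^k$,
$$|\partial_jG_w|\le C,\qquad\|\nabla^2G_w\|_{\rm op}\le C.\tag{7}$$
The same bounds hold for $G$. Changing one coordinate of $u\in[0,1]^k$ changes $F_w(u)$ by a factor of at most $\Gamma$.

All codewords have the same weight, so $A=\mathbb E_{\mu_0}F_w(U)$ does not depend on $w$. By (5), $A\ge e^{2k}3^{-k}\ge2^k$. Put
$$Q=\mathbb E_{\mu_0}e^{G(U)}=1+|\mathcal W|(A-1)\ge\tfrac12|\mathcal W|A,\qquad d\mu=Q^{-1}e^{G(U)}d\mu_0.$$
The Hessian of $G\circ U$ is $DU^\top(\nabla^2G)DU$ plus a block-diagonal matrix with blocks $\partial_jG\,\nabla^2U_j$. By (6) and (7), its norm is at most $(C^3+C^2)/\ell^2\le\kappa-\kappa_0$ almost everywhere. Since $G\circ U$ is $C^{1,1}$, it follows that $\mu\in\mathcal P_\kappa$. With $\mathcal G=\{U\in\bigcup_wB_w\}$, we also have
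$$d\mu/d\mu_0\le e^{2k},\qquad\mu(\mathcal G^c)\le1/Q\le2^{-k}.\tag{8}$$

Given signs $(\xi_w)_{w\in\mathcal W}$, let $h(x)=\xi_w$, where $w$ is the codeword nearest to $U(x)$. Break ties in a fixed order. If $U(x)\in B_w$ and $|x'-x|<\ell\sqrt k/(8C)$, then $|U(x')-w|<\sqrt k/4$, so $h(x')=h(x)$. Thus
$$m(x)\ge\ell\sqrt k/(8C)\qquad\text{on }\mathcal G.\tag{9}$$

*Step 4: smoothed scores have low degree.* Let $\mathcal V$ be the linear span of the Borel functions that depend on at most $\varepsilon k$ blocks. We claim that for every Borel $g:\mathbb R^d\to[0,1]$ there is $\phi\in\mathcal V$ with
$$\mathbb E_\mu|Pg-\phi|\le e^{-k}.\tag{10}$$

We use the tensorization of maximal correlation [Witsenhausen (1975); Mossel (2010)]. When $X\sim\mu_0$, the pairs $(X_j,Y_j)$ are independent. Let $g=\sum_{S\subseteq[d]}g_S$ be the orthogonal Efron–Stein decomposition under the law of $Y$. Here $g_S$ depends only on the coordinates in $S$, and has mean zero in each of them.

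In one coordinate, $P$ preserves constants and maps mean-zero functions to mean-zero functions, with norm at most $\varrho_M$. So the $Pg_S$ are orthogonal in $L^2(\mu_0)$, and $\|Pg_S\|\le\varrho_M^{|S|}\|g_S\|$. The function $\phi=\sum_{|S|\le\varepsilon k}Pg_S$ lies in $\mathcal V$ and satisfies
$$\|Pg-\phi\|_{L^2(\mu_0)}\le\varrho_M^{\varepsilon k}\le e^{-2k}.$$
Now (8) and Cauchy–Schwarz give (10).

*Step 5: low-degree functions cannot fit the labels.* We claim that some choice of signs satisfies
$$\sup_{\phi\in\mathcal V}\big|\mathbb E_\mu[h\,\mathbf 1\{\phi>0\}\mathbf 1_{\mathcal G}]\big|\le e^{-k/50}.\tag{11}$$
The space $\mathcal V$ is infinite-dimensional, so we first restrict it to a random grid. Let $\omega$ consist of $J$ independent copies of each block, drawn under $\mu_0$. For $z\in[J]^k$, let $x_z$ use copy $z_j$ of block $j$. Each $x_z$ has law $\mu_0$. Put
$$a_{w,z}=\frac{F_w(U(x_z))\,\mathbf 1\{U(x_z)\in B_w\}}{QJ^k},\qquad a_w=\sum_za_{w,z}.$$
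The expectation in (11) equals
$$\mathbb E_\omega\sum_w\xi_w\sum_{z:\,\phi(x_z)>0}a_{w,z}.$$

For every $\omega$ and $\phi$, the function $z\mapsto\phi(x_z)$ lies in the span of the functions on $[J]^k$ that depend on at most $\varepsilon k$ coordinates. This fixed space has dimension
$$N_0\le\sum_{j\le\varepsilon k}\binom kjJ^j\le(eJ/\varepsilon)^{\varepsilon k}\le e^{k/50}.$$
The positivity sets of its members form a family $\mathcal S$ of VC dimension at most $N_0$. By Sauer's lemma, $|\mathcal S|\le(J^k+1)^{N_0}$. The left side of (11) is at most
$$\Delta(\xi)=\mathbb E_\omega\max_{S\in\mathcal S}\Big|\sum_w\xi_w\sum_{z\in S}a_{w,z}\Big|.$$
For independent uniform signs, the sub-Gaussian maximal inequality and Jensen's inequality give
$$\mathbb E_\xi\Delta\le\Big(2\log(2|\mathcal S|)\sum_w\mathbb E_\omega a_w^2\Big)^{1/2}.$$

Suppose $z$ and $z'$ agree in exactly $j$ positions. Replacing those blocks of $x_{z'}$ by fresh copies makes it independent of $x_z$, and changes $F_w$ by a factor of at most $\Gamma^j$. Hence
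$$\mathbb E_\omega[F_w(U(x_z))F_w(U(x_{z'}))]\le\Gamma^jA^2.$$
Averaging over $z$ and $z'$ yields
$$\mathbb E_\omega a_w^2\le\frac{A^2}{Q^2}\Big(1+\frac\Gamma J\Big)^k\le\frac{4e^{k/50}}{|\mathcal W|^2}.$$
It follows that $\mathbb E_\xi\Delta=O(\sqrt k\,e^{-3k/100})$. So for large $k$, some signs satisfy (11). Fix them.

*Step 6: conclusion.* Let $\theta:\mathbb R\to[0,1]$ be nondecreasing and $e^{k/2}$-Lipschitz. We have $\theta(\phi)=\int_0^1\mathbf 1\{\theta(\phi)>s\}\,ds$. Since $\mathcal V$ contains the constants, each set $\{\theta(\phi)>s\}$ is the positivity set of a member of $\mathcal V$. By (8), (10) and (11), every Borel $g:\mathbb R^d\to[0,1]$ satisfies
$$|\mathbb E_\mu[h\,\theta(Pg)]|\le e^{-k/50}+2^{-k}+e^{-k/2}\le2e^{-k/50}.$$
Taking $\theta\equiv1$ shows that both class masses are within $e^{-k/50}$ of $1/2$.

Given a base classifier, let $g(y)=\mathbb P(f(y)=+1)$. The rule that predicts $+1$ with probability $\theta(Pg(x))$ has accuracy
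$$\mu(h=-1)+\mathbb E_\mu[h\,\theta(Pg)]\le\tfrac12+3e^{-k/50}.\tag{12}$$
Majority vote over $N$ draws is such a rule, with an $N$-Lipschitz $\theta$. So (12) applies whenever $N\le e^{k/2}$.

For certificates, put $\rho=2e^{-k/2}$. If $R_f(x)\ge\rho$, the correct label has probability at least $\Phi(\rho)\ge\frac12+\frac\rho4$. Let $\theta$ rise linearly from $0$ at $\frac12-\frac\rho4$ to $1$ at $\frac12+\frac\rho4$. The resulting rule is correct at every such $x$, so (12) also bounds $\mu(R_f\ge\rho)$.

Since $k\ge d/(2n)$, these bounds, together with (8) and (9), give all four claims for a sufficiently small $c_0$. ∎

### A.3 Proof of Theorem 1

**(a)** Apply (4) with $a=3$ and $b=2$. We have $4e^{-6}<0.01$. Moreover, $e_f<e^{-2}$ implies $R_f\ge\sigma$, because $e^{-2}<\Phi(-1)$.

**(c)** The lower bound follows from Theorem 3. For the upper bound, take $f=h$. If $m(x)\ge\sigma(\sqrt d+2)$, Gaussian concentration gives $e_f(x)\le\mathbb P(|Z|\ge\sqrt d+2)\le e^{-2}$.

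**(b), upper bound.** Put $\delta=1/(25\sqrt d)$, and use the flow denoiser for the smaller variance $(1-\delta)\sigma^2$. For this variance, $v=\sigma^2\log(1/\delta)$. Apply (4) with $a=3$ and $b=2$. The two noise distributions have KL divergence
$$\tfrac d2\big(-\delta-\log(1-\delta)\big)\le d\delta^2/2.$$
By Pinsker's inequality, restoring the variance $\sigma^2$ changes each error probability by at most $\delta\sqrt d/2=0.02$. The claim follows because $e^{-2}+0.02<\Phi(-1)$.

**(b), unboundedness.** Assume $\kappa=\sigma=1$. Let the coordinates of $X$ be independent with density $e^{x^2/2}/A_M$ on $[-M,M]$, where $A_M$ is the normalizing constant. For large $d$, choose $M=M(d)\to\infty$ with $A_M=d\sqrt{\log M}$.

Let $h(x)=\prod_j\operatorname{sign}(x_j)$. The classes are balanced, and $m(x)=\min_j|x_j|$. For every fixed $r$,
$$\mathbb P(m(X)<r)\le2re^{r^2/2}/\sqrt{\log M}\to0.$$
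The Bayes error for predicting the sign of one coordinate from its noisy value is
$$\eta=\frac1{A_M}\int_{\mathbb R}\Phi'(y)\,\frac{1-e^{-M|y|}}{|y|}\,dy\ge\frac{c_1\log M}{A_M},$$
for an absolute constant $c_1>0$. By independence, every $f$ satisfies
$$\mathbb P(f(Y)=h(X))\le\tfrac12+\tfrac12(1-2\eta)^d\to\tfrac12.$$
Certifying radius $1$ on 98% of the data would make this probability at least $0.98\,\Phi(1)>0.8$. So $H_d\ge r$ for all large $d$. ∎

### A.4 Proofs for Sec 4.3

**Proof of Corollary 1.** For $x\ge0$, Jensen's inequality gives
$$\Phi(-x)=\tfrac12e^{-x^2/2}\,\mathbb Ee^{-x|Z_1|}\ge\tfrac12e^{-x^2/2-0.8x}\ge e^{-(x+1.2)^2/2}.$$
So for $b\ge1.2$, the bound $e_f<e^{-b^2/2}$ implies $R_f\ge\sigma(b-1.2)$. Apply (4) with $a=r/\sigma$ and $b=a-1$. ∎

**Proof of Corollary 2.** For any event $E$, the data processing inequality gives $\nu(E)\log(1/\mathbb P_i(E))\le K+\log2$. Insert (4). ∎

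## B Proofs for "EFFICACY OF DATA AUGMENTATION"

### B.1 Proof for Sec 5.1

**Proof of Theorem 4.** Let $S=\{x\in\mathcal D_i:m(x)\ge r\}$ and $\pi(y)=\mathbb P(X\in\mathcal D_i\mid Y=y)$. The open $r$-neighborhood of $S$ lies in $\mathcal D_i$. The Bakry–Ledoux inequality gives
$$\mathbb P(X\in S\mid Y=y)\le\Phi\big(\Phi^{-1}(\pi(y))-\alpha r/\sigma\big).$$
If $f_{\rm aug}(y)\ne i$, then $\pi(y)\le1/2$. Since $\Phi$ is log-concave, $\Phi(t-s)/\Phi(t)$ increases in $t$ for $s>0$. For such $y$, the right side is therefore at most $2\pi(y)\Phi(-\alpha r/\sigma)$. Integrating over $y$ gives
$$\mathbb E\big[\mathbf 1_S(X)\,e_{f_{\rm aug}}(X)\big]\le2\mu(\mathcal D_i)\,\Phi(-\alpha r/\sigma).$$
The event $R_{f_{\rm aug}}<\rho$ is the event $e_{f_{\rm aug}}>\Phi(-\rho/\sigma)$, so Markov's inequality finishes the proof. ∎

### B.2 Proof for Sec 5.2

**Proof of Theorem 5.** Assume $\sigma=1$. Put $\beta=a+2$, $R=d/(2\beta)$ and $r_0=(d-d^{3/4})^{1/2}$. Let $\mu$ be uniform on a cube $\mathcal C$ so large that $\mathbb P(Y\notin\mathcal C)\le1/d$. All limits below are as $d\to\infty$ and are uniform in $T$.

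Let $W=T(Y)$. Among balls of a given radius, the centered one has the largest Gaussian measure. Integrating over $y\in\mathcal C$ therefore gives
$$\mathbb P(|W-X|\le r_0)\le\mathbb P(Y\notin\mathcal C)+\mathbb P(|Z|\le r_0)=o(1).$$

Let $\mathcal D_1$ be a closed ball of radius $R$. Choose its center uniformly in the $R$-neighborhood of $\mathcal C$, independently of $(X,Z)$, and condition on $X\in\mathcal D_1$. The law of $(X,Z)$ is unchanged. The center is $X+(R-m)\vartheta$, where $m=m(X)$ and $\vartheta$ is a uniform unit vector. The variables $m$, $\vartheta$ and $(X,Z)$ are independent. The conditional probability that $m\in[a,a+1]$ is
$$(1-a/R)^d-(1-(a+1)/R)^d\to e^{-2\beta a}(1-e^{-2\beta})>0.99\,e^{-2\beta a}.$$

Write $r=|W-X|$. For $r>0$, the event $W\notin\mathcal D_1$ is equivalent to
$$\Big\langle\frac{W-X}r,\vartheta\Big\rangle<\frac{r-(2Rm-m^2)/r}{2(R-m)}.$$
The right side increases in $r$. At $r=r_0$, for $m\in[a,a+1]$, it equals $(\beta-m+o(1))/\sqrt d$, which is at least $(1-o(1))/\sqrt d$. Given such an $m$, the probability that $W\notin\mathcal D_1$ is thus at least $\Phi(1)-o(1)\ge0.8$. Since $e_{h\circ T}\le1$, it follows that $e_{h\circ T}(X)>1/2$ with conditional probability at least $0.6$.

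For large $d$, averaging over the center gives
$$\mathbb E\,\mu\big(\mathcal D_1\cap\{m\ge a,\ e_{h\circ T}>\tfrac12\}\big)>\tfrac12e^{-2\beta a}\,\mathbb E\,\mu(\mathcal D_1).$$
Some center satisfies this inequality without the expectations, and that center defines the required $h$. ∎
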